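# Estimating the class prior for positive and unlabelled data via the shape of the decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** The class prior is usually recovered from positive and unlabelled data by assuming either that some region contains only positive examples or that the response function is known. We show that both assumptions can be avoided. If the Bayes classifier is linear, the prior is identifiable unless a second level set of the posterior probability is also flat, which is a non-generic coincidence. We give an estimator that is consistent on this basis. Under margin and curvature conditions its error is of order $(p/(nc))^{1/(2+a)}$, where $p$ is the dimension, $n$ the sample size, $c$ the label frequency and $a$ the margin exponent. This rate is minimax optimal in $n$, $p$ and $c$. We also construct finite-sample confidence sets. Single index models are exceptional, because all their level sets are flat. For them, the same principle applied to pairs of observations gives a root-$n$ consistent estimator when the response function is unknown but symmetric.

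**Keywords** Positive unlabelled learning · Class prior estimation · Identifiability · Minimax rate · Single index model

**Mathematics Subject Classification** 62H30 · 62G05 · 62C20

## 1 Introduction

In positive and unlabelled (PU) learning the class $Y\in\{0,1\}$ is hidden. One sees features $X$ and an indicator $S$, which equals 1 for a random fraction $c$ of the positive examples and 0 for all other examples. A disease registry is a typical source of such data, since it does not distinguish healthy people from undiagnosed patients. The class prior $\alpha=P(Y=1)$ is then the prevalence of the disease. It is also the main input of most PU classifiers (Bekker and Davis 2020).

The data do not determine $\alpha$ without further assumptions, and two kinds are in common use. The first is irreducibility, which says that the posterior $\eta(x)=P(Y=1|X=x)$ has essential supremum 1 (Blanchard et al. 2010; Ramaswamy et al. 2016; Garg et al. 2021). Zhu et al. (2023) replace it by prior knowledge of a tight bound on the posterior. The second kind fixes the logistic response function and restricts the log-odds. Recent work of Li et al. (2026) allows log-odds that are additive over unknown blocks of features. Hastie and Fithian (2013) warn that prevalence estimates resting on an exact functional form are fragile.

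Łazęcka et al. (2021) aimed at a mild semi-parametric assumption that would identify $\alpha$ for overlapping classes. They proposed the single index model, but their Theorem 1 holds the response function fixed. Their Remarks 1 and 2 suggest that it may be unknown, and that the logistic estimate of $c$ should be robust to its misspecification. We show in Sects. 3 and 4 that neither holds in general. This leaves open which feature of the logistic model can identify the prior once the response function is given up.

Our answer is its linear decision boundary. The Bayes boundary is the level set on which $P(S=1|X)=c/2$. If it is the only flat level set, it can be recognised from PU data, and its level reveals $c$. We obtain three groups of results.

1. **Identifiability.** We describe all values of $c$ compatible with a linear Bayes classifier. For a generic posterior there is only one (Theorems 1 and 2).
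2. **Optimal estimation.** An estimator with no smoothing parameter has error of order $(p/(nc))^{1/(2+a)}$, and no estimator does better (Theorems 3 and 5). It also yields a classifier with the convergence rate familiar from $nc$ correctly labelled examples. Two-sided finite-sample confidence sets exist (Theorem 4). Irreducibility alone permits neither a uniform rate nor informative two-sided bounds (Blanchard et al. 2010).
3. **Unknown response function.** In the single index model with an unknown symmetric response function, $\alpha$ can be estimated at rate $n^{-1/2}$, even if $\eta$ stays away from 0 and 1 (Theorem 6).

Several ingredients are classical. For observed $Y$, a linear Bayes classifier is the model of Manski (1985), whose cube-root behaviour was studied by Kim and Pollard (1990) and, in growing dimension, by Mukherjee et al. (2021). Binary response models with misclassified outcomes were studied by Hausman et al. (1998). Our criterion is a difference of excess masses, as in Müller and Sawitzki (1991) and Polonik (1995). Symmetry was used to identify mixtures by Bordes et al. (2006), and to estimate a binary choice intercept from pairs by Chen (2000). To our knowledge, identifying the class prior from the flatness of a level set is new, as are the resulting rates.

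Sect. 2 sets out the assumptions and Sect. 3 treats identifiability. Sect. 4 examines existing methods. Sect. 5 contains the estimator, the confidence sets and the lower bound. Sect. 6 deals with single index models and Sect. 7 concludes.

## 2 Notation and assumptions

We observe $n$ independent copies of $(X,S)$, with $X\in\mathbb R^p$. Positive examples are selected for labelling completely at random, so
$$q(x):=P(S=1|X=x)=c\,\eta(x),\qquad \alpha=\mathbb ES/c .$$
We write $P(A)=P(X\in A)$, $P_n$ for the empirical measure and $\bar S$ for the fraction of labelled examples.

Let $\mathcal H$ be the class of halfspaces $\{\ell>0\}$ with $\ell$ affine, including $\emptyset$ and $\mathbb R^p$. A set $A$ *cuts $\eta$ at level $u$* if, almost surely, $\eta\ge u$ on $A$ and $\eta\le u$ outside $A$. A level is *flat* if some halfspace with $0<P(A)<1$ cuts $\eta$ at that level. Our model is the following, where $\tau\in(0,1/5]$ is known.

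**(L)** A halfspace $A^*$ with $2\tau\le P(A^*)\le1-2\tau$ cuts $\eta$ at level $1/2$.

Thus the Bayes classifier is linear and predicts each class with probability at least $2\tau$.

To detect that a level is not flat, we compare halfspaces with two-piece linear classifiers,
$$\mathcal G=\{(A_1\cap B)\cup(A_2\setminus B):\ A_1,A_2\in\mathcal H,\ B\text{ a closed ball or a halfspace}\}.$$
By Sauer's lemma, $\mathcal G$ picks out at most $(n+1)^{3p+4}$ subsets of $n$ points and has VC dimension $O(p)$. For a halfspace $A$, define its gain and its *defect* at level $u$ by
$$G_u(A)=\mathbb E(\eta(X)-u)1_A(X),\qquad D(A,u)=\sup_{A'\in\mathcal G}G_u(A')-G_u(A).$$
Since $cG_u(A)=\mathbb E(S-cu)1_A$, the defect can be studied on the scale $\lambda=cu$ without knowing $c$.

Two further conditions are needed only for rates of convergence. Here $a,M,\kappa>0$.

**(M)** $P(|\eta(X)-1/2|\le t)\le Mt^a$ for all $t>0$.

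**(C)** $D(A,u)\ge\kappa|u-1/2|^{1+a}$ for all $u\in[0,1]$ and all halfspaces with $\tau/2\le P(A)\le1-\tau/2$.

Condition (M) is the margin condition of Tsybakov (2004), and $a=1$ is the regular case. Condition (C) says that the other level sets are curved. Its exponent is the natural one, because (M) gives $D(A^*,u)\le M|u-1/2|^{1+a}$. Theorem 2 derives (C) from elementary assumptions.

Finally, put $e(A)=\mathbb E|\eta-1/2|1_{A\triangle A^*}$. The excess misclassification risk of the classifier $1_A$ is $2e(A)$. Splitting according to whether $|\eta-1/2|\le w$, we get from (M)
$$P(A\triangle A^*)\le Mw^a+e(A)/w\qquad\text{for all }w>0.\tag{1}$$

## 3 Identifiability of class prior

The first result holds for every distribution of $X$.

**Theorem 1** *Suppose that $1/2$ is a flat level of $\eta$.*

*(i) The distribution of $(X,S)$ can be generated by a label frequency $c'$ and a posterior with flat level $1/2$ if and only if $\operatorname{ess\,sup}q\le c'\le1$ and $c'=2cu$ for some flat level $u$ of $\eta$. In particular, $c$ and $\alpha$ are identifiable if $1/2$ is the only flat level.*

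*(ii) A halfspace $A$ cuts $\eta$ at level $u$ if and only if $D(A,u)=0$.*

Part (i) reduces identifiability to a geometric question. Part (ii) shows that a class of VC dimension $O(p)$ is rich enough to decide it, however irregular $\eta$ may be.

*Proof* (i) The posterior accompanying $c'$ must be $\eta'=q/c'$. It takes values in $[0,1]$ exactly when $c'\ge\operatorname{ess\,sup}q$. A set cuts $\eta'$ at $1/2$ exactly when it cuts $\eta$ at $c'/(2c)$.

(ii) A set that cuts $\eta$ at $u$ maximises $G_u$ over all measurable sets. Conversely, let $D(A,u)=0$. For every closed ball $B$, both $A\setminus B$ and $A\cup B$ belong to $\mathcal G$. Hence
$$\mathbb E(\eta-u)1_{A\cap B}\ge0\ge\mathbb E(\eta-u)1_{B\setminus A}.$$
Divide by $P(B)$ and shrink $B$ to its centre. The Lebesgue–Besicovitch differentiation theorem gives $(\eta-u)1_A\ge0\ge(\eta-u)1_{A^c}$ almost surely. □

We now consider posteriors of the form
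$$\eta(x)=F\big(\ell^*(x)/s(x)\big).\tag{2}$$
Here $\ell^*$ is affine and non-constant, $s$ is continuous and positive, and $F:\mathbb R\to[0,1]$ is continuously differentiable with $F'>0$ and $F(0)=1/2$. All three are unknown.

This representation is very general (compare Khan 2013). Suppose that $\eta$ is continuously differentiable with values in $(0,1)$, that $\eta-1/2$ has the sign of $\ell^*$, and that $\nabla\eta\ne0$ on $\{\ell^*=0\}$. Then (2) holds with the logistic $F$ and $s=\ell^*/\operatorname{logit}\eta$, extended by continuity.

**Theorem 2** *Let $X$ take values in an open convex set $\Omega$, on which it has a continuous positive density. Assume (L) and (2). If there is no hyperplane $H$ meeting $\Omega$ such that $s$ is affine on $H\cap\Omega$, then $1/2$ is the only flat level, and (C) holds with $a=1$ and some $\kappa>0$.*

The level sets of (2) are the surfaces $\ell^*=d\cdot s$. The proof shows that they depart from every hyperplane by an amount proportional to $|d|$.

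*Proof* Suppose that $A=\{\ell>0\}$ has $0<P(A)<1$ and cuts $\eta$ at $u$. By continuity, $\eta=u$ on the non-empty set $\{\ell=0\}\cap\Omega$, so $\ell^*=F^{-1}(u)s$ there. Since $s$ is not affine on this set, $F^{-1}(u)=0$. Thus $u=1/2$ and $A=A^*=\{\ell^*>0\}$.

Suppose that (C) fails for every $\kappa$. Then there are halfspaces $A_k$ with $\tau/2\le P(A_k)\le1-\tau/2$ and levels $u_k\ne1/2$ such that
$$D(A_k,u_k)=o\big((u_k-1/2)^2\big).\tag{3}$$
Parametrised by unit normal and intercept, such halfspaces form a compact set, and $D$ is jointly continuous. Theorem 1(ii) and the first paragraph give $u_k\to1/2$ and $A_k\to A^*$.

Choose orthogonal coordinates $x=(z,t)$ with $\ell^*(x)=t$, rescaling $s$ if necessary. Put $d_k=F^{-1}(u_k)$, which has the exact order of $u_k-1/2$. For large $k$,
$$L_k:=\{\eta>u_k\}=\{t>d_ks(x)\},\qquad A_k=\{t>d_ka_k(z)\}$$
with $a_k$ affine.

The function $s(z,0)$ is continuous and not affine. Hence there are points $z_1,z_2$ and $z_3=(z_1+z_2)/2$ whose values $s_j=s(z_j,0)$ satisfy $|s_1+s_2-2s_3|=8\varepsilon>0$. Passing to a subsequence, we have $|a_k(z_j)-s_j|\ge2\varepsilon$ for a fixed $j$, with a fixed sign. We treat $a_k(z_j)\ge s_j+2\varepsilon$; the other sign is symmetric.

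Let $B\subset\Omega$ be the ball of radius $\rho$ centred at $(z_j,0)$, with $\rho$ so small that $\varepsilon':=\sup_B|s-s_j|\le\varepsilon/2$. On $B$, both the density and the ratio $|\eta(x)-u_k|/|t-d_ks(x)|$ lie between positive constants that do not depend on $k$ or on small $\rho$. Write $\operatorname{loss}(A)=\mathbb E|\eta-u_k|1_{B\cap(A\triangle L_k)}$.

Let $A_k'=\{t>d_ks_j\}$. On $B\cap(A'_k\triangle L_k)$ the coordinate $t$ lies between $d_ks_j$ and $d_ks(x)$. Therefore
$$\operatorname{loss}(A_k')\le C\varepsilon'^2d_k^2\rho^{p-1}.$$
On the other hand, $a_k(z)\ge s_j+2\varepsilon$ on at least half of the disc $|z-z_j|\le\rho/2$. For such $z$ and large $k$, the points with $s_j+\varepsilon<t/d_k<s_j+2\varepsilon$ belong to $B\cap(A_k\triangle L_k)$ and satisfy $|t-d_ks(x)|\ge\varepsilon|d_k|/2$. Therefore
$$\operatorname{loss}(A_k)\ge C^{-1}\varepsilon^2d_k^2\rho^{p-1}.$$
Fix $\rho$ so small that the first bound is at most half of the second. Replacing $A_k$ by $A'_k$ inside $B$ gives a member of $\mathcal G$. Thus $D(A_k,u_k)\ge\operatorname{loss}(A_k)-\operatorname{loss}(A_k')$ is at least a constant times $d_k^2$, contradicting (3). □

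**Example 1** Let $p\ge2$, $\tilde x=(1,x^T)^T$ and $Y=1\{\xi^T\tilde X>0\}$, where the coefficient vector $\xi\sim N(\beta,\Lambda)$ varies between individuals independently of $X$. Assume that $\Lambda$ is non-singular and $\beta^T\tilde x$ is non-constant. Then (2) holds with the normal distribution function $F=\Phi$ and $s(x)=(\tilde x^T\Lambda\tilde x)^{1/2}$. This $s$ is strictly convex, so Theorem 2 applies. For Gaussian $X$, (M) also holds with $a=1$. Irreducibility fails, because $\eta\le\Phi\big((\beta^T\Lambda^{-1}\beta)^{1/2}\big)<1$ on all of $\mathbb R^p$.

**Remark 1** For $p\ge2$ the condition on $s$ is generic. Under locally uniform convergence, the continuous functions that are affine on some segment of length $1/k$ in a given compact set form a closed set. This set has empty interior. Indeed, being affine on a given line imposes $N-1$ linear conditions on polynomials of degree at most $N$, while lines depend on $2p-2$ parameters. So for $N\ge2p$ almost every such polynomial is affine on no line, and these polynomials are dense. The functions excluded by Theorem 2 therefore form a meagre set.

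**Remark 2** The single index model has constant $s$, and all its non-trivial levels are flat. With an unknown monotone response function $F$, the pairs $(c,F)$ and $(c',cF/c')$ give the same data for every $c'\in(c,1]$. Remark 1 of Łazęcka et al. (2021) thus needs an additional condition. If $X$ is bounded, requiring $F(\infty)=1$ does not help, since $F$ can be changed outside the range of the index. Sect. 6 shows that symmetry does help.

## 4 Existing methods of class prior estimation under a linear decision boundary

Methods based on irreducibility, such as that of Bekker and Davis (2018), aim at $\operatorname{ess\,sup}q$ in place of $c$. The estimator of Elkan and Noto (2008) has the limit $c\,\mathbb E\eta^2/\mathbb E\eta$, which is no larger (Łazęcka et al. 2021, Lemma 1). In Example 1 with $\beta^T\Lambda^{-1}\beta=1$, these targets overstate $\alpha$ by a factor of at least $1/\Phi(1)\approx1.19$.

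The logistic methods JOINT and CD+MM maximise the likelihood of the model $q(x)=c'\sigma(b^T\tilde x)$, where $\sigma$ is the logistic function. The hope that they are robust comes from Li and Duan (1989), whose result concerns the direction of the slope. It does not extend to $c$, even with Gaussian features and an identifiable prior.

**Lemma 1** *Let $X\sim N(0,I_p)$, $p\ge2$ and $\theta\in(1/2,1)$. There are posteriors $\eta_\varepsilon$, $\varepsilon>0$, satisfying the assumptions of Theorem 2, such that any maximisers $(c_\varepsilon,b_\varepsilon)$ of the expected logistic log-likelihood satisfy $c_\varepsilon\to\theta c$ as $\varepsilon\to0$.*

*Proof* In (2), take $\ell^*(x)=x_1$, $s(x)=(1+\varepsilon|x|^2)^{1/2}$ and $F(t)=\theta\sigma(t+t_0)$, where $\theta\sigma(t_0)=1/2$. Put $q_\varepsilon=c\eta_\varepsilon$. The function $q_0(x)=\theta c\,\sigma(x_1+t_0)$ belongs to the logistic model.

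By dominated convergence, the expected Kullback–Leibler divergence from $q_\varepsilon$ to $q_0$ tends to zero. The divergence to the fitted function is no larger. By Pinsker's inequality, $c_\varepsilon\sigma(b_\varepsilon^T\tilde x)\to q_0$ in $L^2$.

If $b_\varepsilon$ were unbounded, a subsequence of the fitted functions would converge almost everywhere to a function with at most two values. So $b_\varepsilon$ is bounded, and every limit point satisfies $c'\sigma(b^T\tilde x)=q_0(x)$ for all $x$. Taking suprema gives $c'=\theta c$. □

## 5 Estimating the class prior via the flat level

### 5.1 The estimator and its properties

We look for the level at which a second piece does least to improve a linear classifier. Let $\mathcal H_n=\{A\in\mathcal H:\tau\le P_n(A)\le1-\tau\}$ and
$$D_n(A,\lambda)=\max_{A'\in\mathcal G}P_n(S-\lambda)(1_{A'}-1_A).$$

> **Algorithm 1: Flat level estimator**
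>
> **Input:** the data $(X_i,S_i)$ and $\tau$.
>
> Minimise $D_n(A,\lambda)$ over $A\in\mathcal H_n$ and $\lambda\in[\bar S/2,\bar S/\tau]$. Call a minimiser $(\hat A,\hat\lambda)$.
>
> **Output:** $\hat c=2\hat\lambda$, $\hat\alpha=\bar S/\hat c$ and the classifier $1_{\hat A}$.

If $\bar S=0$ or $\mathcal H_n$ is empty, we set $\hat\alpha=1$ and $\hat A=\emptyset$. The algorithm does not use $a$, $M$ or $\kappa$. It involves $n^{O(p)}$ subsets of the sample, and $D_n$ is convex and piecewise linear in $\lambda$. Its cost is therefore polynomial for fixed $p$.

In this section, constants $C$ depend only on $a,M,\kappa,\tau$. For $t\ge1$ put
$$r=r_t=\Big(\frac{p+t}{nc}\Big)^{1/(2+a)}.$$

We use the following standard bound. It combines the covering bound of Haussler (1995), Corollary 5.1 of Chernozhukov et al. (2014) and the inequality of Bousquet (2002). Let a class of events have VC dimension at most $V$. Suppose that each event has probability at most $v$ and that all lie in one event of probability at most $m$, where $v\le m$. Then, with probability at least $1-e^{-t}$,
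$$\sup|P_n-P|\le K\Big(\sqrt{vN/n}+N/n\Big),\qquad N=V\{1+\log(m/v)\}+t,\tag{4}$$
where $K$ is universal.

The next lemma is a localisation argument of the kind used by Massart and Nédélec (2006). Slicing by the value of $|\eta-1/2|$ avoids a logarithmic factor.

**Lemma 2** *Assume (L), (M) and $r\le1$. With probability at least $1-e^{-t}$, for all $\varepsilon>0$, all $A\in\mathcal G$ and $W\in\{A\setminus A^*,A^*\setminus A\}$,*
$$c^{-1}|(P_n-P)S1_W|+|(P_n-P)1_W|\le\varepsilon e(A)+C_\varepsilon r^{1+a}.$$

*Proof* We may assume $M\ge2$. Fix $j\ge0$, put $w=2^jr$, and consider the sets $A$ with $e(A)\le w^{1+a}$. Define
$$E_0=\{|\eta-\tfrac12|\le w\},\qquad E_k=\{2^{k-1}w<|\eta-\tfrac12|\le2^kw\},\quad k\ge1.$$
The events $\{S=1,X\in W\cap E_k\}$ have probability at most $v_k=cMw^a2^{-k}$. They lie in an event of probability at most $m_k=cM(2^kw)^a$.

Apply (4) with $t+j+k+3$ in place of $t$. Then $N/n\le C(j+k+1)cr^{2+a}$. The sum of $k+1$ over non-empty $E_k$ is at most $C(1+1/w)$. Summing over $k$ gives
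$$c^{-1}|(P_n-P)S1_W|\le C(j+1)\Big\{\sqrt{w^ar^{2+a}}+r^{2+a}(1+1/w)\Big\}\le C(j+1)rw^a .$$
The same calculation without $S$ and without the factor $c$ bounds $|(P_n-P)1_W|$. The failure probabilities, summed over $j$, $k$ and the four classes of events, total less than $e^{-t}$.

For a given $A$, choose the smallest admissible $j$. Then $w^{1+a}\le2^{1+a}e(A)+r^{1+a}$. Since $j+1\le2(w/r)^{1/2}$, the bound is at most $Cr^{1/2}w^{a+1/2}$. Young's inequality finishes the proof. □

**Lemma 3** *Assume (L), (M) and (C). There are constants $\varepsilon_0,r_0>0$ such that, if $r\le r_0$, the following hold with probability at least $1-3e^{-t}$.*

*(i) $|\bar S/c-\alpha|\le Cr$, the pair $(A^*,c/2)$ is admissible in Algorithm 1, and $D_n(A^*,c/2)\le Ccr^{1+a}$.*

*(ii) Whenever $A\in\mathcal H_n$, $u\in[0,2/\tau]$ and $R\ge0$ satisfy*
$$c^{-1}P_n(S-cu)(1_{A'}-1_A)\le\varepsilon_0\{e(A)+e(A')\}+R\quad\text{for all }A'\in\mathcal G,\tag{5}$$
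*we have $|u-1/2|^{1+a}+e(A)\le C(R+r^{1+a})$.*

*Proof* Intersect the event of Lemma 2 with the events
$$|\bar S/c-\alpha|\le Cr,\qquad\sup_{A\in\mathcal H}|P_n(A)-P(A)|\le Cr.$$
By (4), each has probability at least $1-e^{-t}$. Choose $r_0$ so that both bounds are at most $\tau/2$. Condition (L) gives $\tau\le\alpha\le1-\tau$, so $\bar S/c\in[\tau/2,1]$. Thus $(A^*,c/2)$ is admissible, and (C) applies to every member of $\mathcal H_n$.

Let $\varepsilon_0\le1/8$ be chosen below. By Lemma 2, for all $A,A'\in\mathcal G$ and $u\in[0,2/\tau]$,
$$\big|c^{-1}P_n(S-cu)(1_{A'}-1_A)-G_u(A')+G_u(A)\big|\le\varepsilon_0\{e(A)+e(A')\}+C_{\varepsilon_0}r^{1+a}.\tag{6}$$
Since $G_{1/2}(A')-G_{1/2}(A^*)=-e(A')$, part (i) follows.

For (ii), put $\delta=u-1/2$ and $R'=R+C_{\varepsilon_0}r^{1+a}$. By (1) with $w=2|\delta|$, every set $A'$ satisfies
$$G_u(A')-G_u(A^*)=-e(A')-\delta\{P(A')-P(A^*)\}\le-\tfrac12e(A')+C|\delta|^{1+a}.\tag{7}$$
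This is also true when $\delta=0$. From (5) and (6),
$$G_u(A')-G_u(A)\le2\varepsilon_0\{e(A)+e(A')\}+R'.\tag{8}$$
Taking $A'=A^*$ in (8) and applying (7) to $A$ gives $e(A)\le C|\delta|^{1+a}+4R'$.

In the supremum defining $D(A,u)$ it suffices to consider sets with $G_u(A')\ge G_u(A^*)$. By (7), these have $e(A')\le C|\delta|^{1+a}$. Hence (8) yields
$$D(A,u)\le C_1\varepsilon_0|\delta|^{1+a}+2R',$$
where $C_1$ does not depend on $\varepsilon_0$.

For $u\ge1$ we have $D(A,u)=\mathbb E(u-\eta)1_A\ge D(A,1)$. So (C) gives $D(A,u)\ge\kappa'|\delta|^{1+a}$ on all of $[0,2/\tau]$, for a constant $\kappa'>0$. Choosing $\varepsilon_0\le\kappa'/(2C_1)$ proves (ii). □

**Theorem 3** *Assume (L).*

*(i) If every hyperplane has probability zero and $1/2$ is the only flat level, then $\hat\alpha\to\alpha$ almost surely.*

*(ii) If (M) and (C) hold, then for all $n$, $p$ and $c$,*
$$\mathbb E|\hat\alpha-\alpha|\le C\Big(\frac p{nc}\Big)^{\frac1{2+a}},\qquad\mathbb E\,e(\hat A)\le C\Big(\frac p{nc}\Big)^{\frac{1+a}{2+a}}.$$

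*Proof* (i) Since $\mathcal G$ is a VC class, $D_n(A,\lambda)\to cD(A,\lambda/c)$ almost surely, uniformly in $A$ and in bounded $\lambda$. The pair $(A^*,c/2)$ is eventually admissible, so $D(\hat A,\hat\lambda/c)\to0$. Halfspaces with probability in $[\tau/2,1-\tau/2]$ form a compact set, and $D$ is continuous. By Theorem 1(ii), every limit point of $\hat\lambda/c$ is a flat level. Hence $\hat c\to c$.

(ii) Suppose that $r_t\le r_0$ and that the event of Lemma 3 occurs. Then $\hat u=\hat\lambda/c\in[\tau/4,1/\tau]$ and
$$D_n(\hat A,\hat\lambda)\le D_n(A^*,c/2)\le Ccr_t^{1+a}.$$
Lemma 3(ii) gives $|\hat u-1/2|\le Cr_t$ and $e(\hat A)\le Cr_t^{1+a}$. Since $\hat\alpha=(\bar S/c)/(2\hat u)$, also $|\hat\alpha-\alpha|\le Cr_t$.

If $r_t>r_0$, the bounds on $|\hat\alpha-\alpha|$ and $e(\hat A)$ hold trivially after enlarging $C$. Thus they fail with probability at most $3e^{-t}$ for every $t\ge1$. Integrating over $t$ finishes the proof. □

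**Remark 3** The second bound is the usual rate for classification under (M) from $nc$ correctly labelled examples. Not knowing the prior affects only the constant.

**Remark 4** The proof of part (ii) uses only that $\mathcal G$ is a VC class containing $\mathcal H$ and $\emptyset$. Halfspaces may therefore be replaced by any correctly specified family of classifiers, such as quadratic rules or networks of fixed size. Under the corresponding condition (C), the bounds hold with $p$ replaced by the VC dimension of $\mathcal G$.

### 5.2 Finite-sample confidence sets

Fix $\gamma\in(0,1)$ and put $L=(3p+4)\log(n+1)+\log(1/\gamma)$. Let $\mathcal I_n$ consist of all values $2\lambda\in[0,1]$ for which some $A\in\mathcal H_n$ satisfies
$$P_n(S-\lambda)(1_{A'}-1_A)\le2\sqrt{\frac{\lambda L\,P_n(A\triangle A')}n}+\frac Ln\quad\text{for all }A'\in\mathcal G.\tag{9}$$

**Theorem 4** *Under (L) alone, $P(c\in\mathcal I_n)\ge1-\gamma-2e^{-2n\tau^2}$. If (M) and (C) also hold and $L/(nc)$ is below a sufficiently small constant, then with probability at least $1-3\gamma/n$,*
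$$\sup_{c'\in\mathcal I_n}|c'/c-1|\le C\Big(\frac L{nc}\Big)^{1/(2+a)}.$$

*Proof* Condition on $X_1,\dots,X_n$ and take $(A,\lambda)=(A^*,c/2)$. The variables $(S_i-\lambda)(1_{A'}-1_{A^*})(X_i)$ are independent and have non-positive means. They vanish unless $X_i\in A'\triangle A^*$, and otherwise have variance at most $c=2\lambda$. By Bernstein's inequality, (9) fails for a given $A'$ with probability at most $e^{-L}$. A union bound over the subsets picked out by $\mathcal G$ gives $\gamma$. Hoeffding's inequality gives $P(A^*\notin\mathcal H_n)\le2e^{-2n\tau^2}$.

For the second claim, use the event in the proof of Lemma 3 with $t=L$. Let $(A,\lambda)$ satisfy (9) and put $u=\lambda/c$. Taking $A'=\emptyset$ gives $u\tau-1\le2r\sqrt u+r^2$, so $u\le2/\tau$ for small $r$. By Lemma 2 and (1) with $w=r$,
$$P_n(A\triangle A')\le C\big[r^a+\{e(A)+e(A')\}/r\big].$$
The right side of (9), divided by $c$, is therefore at most
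$$Cr^{1+a}+C\sqrt{r^{1+a}\{e(A)+e(A')\}}\le\varepsilon_0\{e(A)+e(A')\}+C'r^{1+a}.$$
Lemma 3(ii) now gives $|2u-1|\le Cr$. □

Combining $\mathcal I_n$ with a binomial interval for $\mathbb ES$ gives a confidence set for $\alpha$. Coverage does not require identifiability, so the set remains valid in the single index case. An empty set is evidence against (L). Irreducibility, by contrast, cannot be tested.

### 5.3 Optimality of the rate

The prior is a single number, so one might expect to estimate it without paying for the dimension. The next theorem shows that the full dependence on $p$ is necessary.

**Theorem 5** *For every $a>0$ and $\tau\in(0,1/5]$ there are $M,\kappa,b>0$ such that, for all $p\ge8$, $n\ge1$ and $c_0\in(0,1/2]$,*
$$\inf_{\tilde\alpha}\ \sup\ \mathbb E|\tilde\alpha-\alpha|\ge b\min\Big\{1,\Big(\frac p{nc_0}\Big)^{1/(2+a)}\Big\}.$$
*The infimum is over all estimators. The supremum is over distributions satisfying (L), (M) and (C) with $c\in[c_0,2c_0]$. The bound holds even if the distribution of $X$ is known.*

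The idea is to bend the level sets near the boundary along a hidden direction. Until that direction can be detected, two different levels look equally flat. The final step is the second moment calculation known from planted partition models (Mossel et al. 2015).

*Proof* Constants in this proof depend only on $a$ and $\tau$.

**Construction.** Let $m=\lfloor p/2\rfloor-2\ge p/5$ and
$$\delta=\delta_0\min\{1,(p/(nc_0))^{1/(2+a)}\},$$
where $\delta_0\le1/16$ is a small constant. Put $t_0=0$ and $t_1=\delta$. Take three independent variables:

- $T\in[-1/4,1/4]$, with density proportional to $\min(|t|,|t-\delta|)^{a-1}$;
- $Z$, uniform on $\{\pm e_i\pm e_k:i<k\}\subset\mathbb R^m$, where the $e_i$ are the coordinate vectors;
- $J$, uniform on $\{1,2\}$.

The normalising constant of the density is bounded above and below. The vector $X$ has two blocks of $m+2$ coordinates. Block $J$ equals $(1,T,Z)$ and all other coordinates are zero.

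For $v\in\{\pm1\}^m$ let $\chi_v(z)=|v^Tz|-1$. If $z$ has non-zero coordinates $i$ and $k$, then $\chi_v(z)=z_iz_kv_iv_k$. For $j\in\{0,1\}$ define the amplitudes
$$\psi_j(t)=\tfrac12\min\{|t-t_j|,(4\delta-|t|)_+\},\qquad\psi(t)=\tfrac12\min\{(|t|-\delta)_+,\tfrac14-|t|\}.$$
Both are $\frac12$-Lipschitz and at most $\frac12\min(|t-t_j|,\frac14-|t|)$. Set
$$U=\begin{cases}T+\psi_j(T)\chi_v(Z),&J=1,\\T+\psi(T)\chi_{(1,\dots,1)}(Z),&J=2.\end{cases}$$
The distribution $P_{j,v}$ has label frequency $c_0(1+2t_j)$ and posterior $\eta=(\frac12+U)/(1+2t_j)$. Thus $q=c_0(\frac12+U)$. Its prior is $\alpha_j=(\frac12+\mathbb ET)/(1+2t_j)$, and $\alpha_0-\alpha_1\ge\delta/4$.

**Conditions (L) and (M).** The variable $U-t_j$ has the sign of $T-t_j$, and $|U-t_j|\ge|T-t_j|/2$. So $A^*=\{T>t_j\}$, which is a halfspace. Its probability lies in $[2/5,3/5]$ for small $\delta_0$. Also $P(|T-t_j|\le w)\le Cw^a$, which gives (M).

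**Condition (C).** Write $y=(1+2t_j)u-1/2$, so that $\{\eta>u\}=\{U>y\}$. In each block, $U$ increases with $T$, and $|v^TZ|$ takes only the values 0 and 2. Hence $\{U>y\}$ has the form $\{T+g|v^TZ|>g'\}$ with $g\ge0$, where $v=(1,\dots,1)$ in the second block. This is a union of two halfspaces. The blocks use disjoint coordinates, so the whole level set is also a union of two halfspaces and belongs to $\mathcal G$. Consequently
$$D(A,u)=\mathbb E|\eta-u|1_{A\triangle\{\eta>u\}}=\mathbb E(\eta-u)_+-G_u(A).$$

The derivative of this expression in $u$ is $P(A)-P(\eta>u)$. Since $\frac14-|U|\ge\frac12(\frac14-|T|)$, there is a constant $y_0\in(1/8,1/4)$ with $P(|U|>y_0)\le\tau/2$. For the halfspaces in (C), the defect therefore does not decrease as $y$ moves away from $[-y_0,y_0]$. It suffices to treat $|y|\le y_0$.

Put $d=|y-t_j|$. If $|y|\le2\delta$, then $\psi_j(y)\ge d/3$. If $2\delta<|y|\le y_0$, then $\psi(y)\ge d/C$. So in one of the blocks the amplitude at $y$ has a value $w\in[d/C,d/2]$. In that block, on the event $|T-y|\le w/4$, the variable $U-y$ has the sign of the corresponding $\chi(Z)$ and absolute value at least $w/2$.

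This event has probability at least $d^a/C$. For $a\ge1$, every subinterval of length $w/2$ has probability at least $w^a/C$. For $a<1$, the density on this interval is at least $d^{a-1}/C$.

Fix $T$ and $i<k$. Among the four points $\pm e_i\pm e_k$, the two with $\chi=1$ have the same midpoint as the two with $\chi=-1$. Every halfspace therefore disagrees with the level set on at least one of the four. This gives $D(A,u)\ge d^{1+a}/C$ and proves (C).

**Indistinguishability.** Let $\bar P$ be the distribution of $(X,S)$ obtained by replacing $\psi_j$ with 0. It depends on neither $j$ nor $v$. In the first block its labelling probability is $\bar q=c_0(\frac12+T)$. For one observation,
$$\mathbb E_{\bar P}\Big[\frac{dP_{j,v}}{d\bar P}\frac{dP_{j,v'}}{d\bar P}\Big]=1+\rho\,\mathbb E\chi_v(Z)\chi_{v'}(Z),\qquad\rho=\frac12\mathbb E\frac{c_0^2\psi_j(T)^2}{\bar q(1-\bar q)}\le Cc_0\delta^{2+a}.$$
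Moreover,
$$\mathbb E\chi_v(Z)\chi_{v'}(Z)=\frac{(v^Tv')^2-m}{m(m-1)}\le\frac{(v^Tv')^2}{m^2}.$$
Let $\Pi_j$ be the average of $P_{j,v}^{\otimes n}$ over uniform $v$. For independent uniform $v$ and $v'$, the product $v^Tv'$ is a sum of $m$ random signs. Therefore
$$1+\chi^2(\Pi_j,\bar P^{\otimes n})\le\mathbb E\exp\{n\rho(v^Tv')^2/m^2\}\le(1-2n\rho/m)^{-1/2}.$$
Since $n\rho/m\le C\delta_0^{2+a}$, the right side is at most $5/4$ for small $\delta_0$. Each $\Pi_j$ is then within total variation distance $1/4$ of $\bar P^{\otimes n}$, so $\Pi_0$ and $\Pi_1$ are within $1/2$ of each other. Le Cam's inequality bounds the maximal risk below by $(\alpha_0-\alpha_1)/4\ge\delta/16$. □

## 6 Single index models with an unknown response function

We return to the model $\eta(x)=F(\ell^*(x))$, in which all non-trivial levels are flat. Suppose that $F$ is strictly increasing and treats the classes symmetrically, so that $F(t)+F(-t)=1$. Then
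$$\frac{\eta(x)+\eta(x')}2>\frac12\quad\Longleftrightarrow\quad\ell^*(x)+\ell^*(x')>0 .$$
On pairs of observations the level $1/2$ is still flat, while the other levels become curved. Averaging over all pairs also improves the rate, as it does for rank correlation estimators (Han 1987; Sherman 1993).

We make the following assumption.

**(S)** $F$ is continuously differentiable, $F'>0$ and $F(t)+F(-t)=1$. There is no $t_0\ne0$ such that $F'(t_0+t)=F'(t_0-t)$ for all small $t$.

The last requirement holds whenever $F'$ is strictly unimodal. Thus (S) covers the logistic, probit, Cauchy and Laplace response functions. It also covers $\omega+(1-2\omega)F$ for any of these and any $\omega\in(0,1/2)$, in which case irreducibility fails for every distribution of $X$.

Here we use a local form of the criterion and look for a thin slab on which the fraction of labelled examples is constant. Let $h=n^{-1/2}$. For an affine $\ell$ with unit gradient, put $\Sigma_\ell=\{(x,x'):|\ell(x)+\ell(x')|\le h\}$ and
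$$Q_n(\ell,\lambda)=\sup_B\Big|\frac1{n(n-1)h}\sum_{i\ne j}\Big(\frac{S_i+S_j}2-\lambda\Big)1\{(X_i,X_j)\in B\cap\Sigma_\ell\}\Big|,$$
where $B$ ranges over closed balls in $\mathbb R^{2p}$. Let $(\tilde\ell,\tilde\lambda)$ minimise $Q_n$ subject to $\{\ell>0\}\in\mathcal H_n$ and $\lambda\in[0,1/2]$. Set $\tilde\alpha=\bar S/(2\tilde\lambda)$, with the value 1 if this is undefined.

**Theorem 6** *Let $X$ take values in a bounded open convex set $\Omega\subset\mathbb R^p$, on which it has a bounded, continuous and positive density. Let $\eta=F\circ\ell^*$ satisfy (L) and (S). Then $\tilde\alpha-\alpha=O_P(n^{-1/2})$.*

*Proof* Rescale $F$ so that $\ell^*$ has unit gradient. Constants may now depend on $p$ and on the distribution. With probability tending to one, $\ell^*$ is admissible and all admissible $\ell$ lie in the compact set where $\tau/2\le P(\ell>0)\le1-\tau/2$. We restrict attention to this set. Put
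$$d(\ell,\lambda)=\min_\pm\|\ell\mp\ell^*\|+|\lambda-c/2|,$$
with the supremum norm on $\Omega$. Let $\bar Q_n$ be $Q_n$ with each sum replaced by its expectation, and let $\bar q(x,x')=\{q(x)+q(x')\}/2$.

**Step 1: the population criterion.** The slab $\Sigma_{\ell^*}$ has probability at most $Ch$, and $|\bar q-c/2|\le Ch$ on it. Hence $\bar Q_n(\ell^*,c/2)\le Ch$. We claim that there are $\kappa_1,K_1>0$ such that
$$\bar Q_n(\ell,\lambda)\ge\kappa_1d(\ell,\lambda)\quad\text{whenever }d(\ell,\lambda)\ge K_1h.\tag{10}$$

Otherwise there are $n_k,\ell_k,\lambda_k$ with $d_k/h_k\to\infty$ and $\bar Q_{n_k}(\ell_k,\lambda_k)/d_k\to0$, where $d_k=d(\ell_k,\lambda_k)$. In particular $h_k\to0$. Pass to a subsequence along which $\ell_k\to\ell$, $\lambda_k\to\lambda$ and $d_k\to d$.

In each of the two cases below, we find a continuous function $g$ such that $(\bar q-\lambda_k)/d_k-g\to0$ uniformly on $\Sigma_{\ell_k}\cap\Omega^2$. Let $H=\{(x,x')\in\Omega^2:\ell(x)+\ell(x')=0\}$. Passing to the limit in $\bar Q_{n_k}/d_k$ shows that $g$, weighted by the density, has surface integral zero over $B\cap H$ for every ball $B\subset\Omega^2$ centred on $H$. Hence $g=0$ on $H$.

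*Case $d>0$.* Here $g=(\bar q-\lambda)/d$. Taking $x=x'$ shows that $\ell^*$ has a constant value $t_0$ on $\{\ell=0\}\cap\Omega$. So $\ell=\pm(\ell^*-t_0)$, and $F(t_0+t)+F(t_0-t)=2\lambda/c$ for small $t$. By (S), $t_0=0$ and $\lambda=c/2$. This contradicts $d>0$.

*Case $d=0$.* Change signs so that $\ell=\ell^*$. Along a further subsequence,
$$(\ell_k-\ell^*)/d_k\to m,\qquad(\lambda_k-c/2)/d_k\to\mu .$$
Here $m$ is affine, $\|m\|+|\mu|=1$, and $\nabla m\perp\nabla\ell^*$ because the gradients have unit length. On $\Sigma_{\ell_k}$ we have $\ell^*(x)+\ell^*(x')=-d_k\{m(x)+m(x')\}+o(d_k)$. Since
$$\bar q(x,x')-\frac c2=\frac c2\{F(\ell^*(x))-F(-\ell^*(x'))\},$$
we obtain
$$g(x,x')=-\frac c2F'(\ell^*(x))\{m(x)+m(x')\}-\mu .$$
Taking $x=x'$ gives $m=-\mu/(cF'(0))$ on $\{\ell^*=0\}\cap\Omega$. As $\nabla m\perp\nabla\ell^*$, the function $m$ has this value everywhere, and so $\mu\ne0$. Now $g=0$ on $H$ forces $F'$ to be constant near zero. This contradicts (S) and proves (10).

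**Step 2: fluctuations.** We show that for $w\ge h$,
$$\mathbb E\sup_{d(\ell,\lambda)\le w}|Q_n-\bar Q_n|\le Ch\sqrt{\log(2w/h)}.\tag{11}$$
The sets $W=B\cap\Sigma_\ell\cap\Omega^2$ form a VC class. When $d(\ell,\lambda)\le w$, they all lie in $\Sigma^*=\{|\ell^*(x)+\ell^*(x')|\le3w\}$. If either argument is fixed, the section of $W$ has probability at most $Ch$, and that of $\Sigma^*$ has probability at most $Cw$.

By linearity in $\lambda$, it suffices to treat the kernels $1_W$ and $\frac12(S+S')1_W$. Symmetrise them and apply Hoeffding's decomposition. For bounded kernels with polynomial uniform covering numbers, the degenerate part has expected supremum at most $C/n$ (Nolan and Pollard 1987; de la Peña and Giné 1999, Chap. 5). This equals $Ch^2$.

The linear part is an empirical process indexed by the conditional expectations $f_W$ of the kernels given one observation. These satisfy $|f_W|\le Ch$. For any distribution $P'$ of one observation,
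$$\|f_W-f_{W'}\|^2_{L^2(P')}\le Ch\,\nu(W\triangle W'),$$
where $\nu$ is the restriction of $P'\otimes P+P\otimes P'$ to $\Sigma^*$. Its total mass is at most $Cw$. By Haussler's bound, the functions $f_W$ have an $\varepsilon h$-net in $L^2(P')$ of size at most $\{Cw/(h\varepsilon^2)\}^C$. Dudley's entropy integral bounds the expected supremum of the linear part by $Ch\sqrt{\log(2w/h)/n}$. Adding the two parts and dividing by $h$ gives (11).

**Step 3: conclusion.** Suppose that $2^{j-1}h<d(\tilde\ell,\tilde\lambda)\le2^jh$ for a large $j$. Since $Q_n(\tilde\ell,\tilde\lambda)\le Q_n(\ell^*,c/2)$, Step 1 gives
$$\kappa_12^{j-1}h\le Ch+2\sup_{d\le2^jh}|Q_n-\bar Q_n|.$$
By (11) and Markov's inequality, this has probability at most $C2^{-j}\sqrt{j+1}$. These bounds are summable, so $\tilde\lambda-c/2=O_P(h)$. Also $\bar S-c\alpha=O_P(h)$, and the theorem follows. □

**Remark 5** Unbounded features, such as Gaussian ones, are covered by computing $\tilde\lambda$ from the observations in a sufficiently large fixed ball, with a slightly smaller $\tau$. Conditioning on that ball changes neither $\eta$ nor $c$.

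## 7 Conclusions and future work

A known class prior is usually regarded as a prerequisite for learning a classifier from PU data. We have shown that knowing the form of the Bayes classifier generically determines the prior, without a purely positive region and without a known response function. For linear classifiers we found the minimax rate in the sample size, the dimension and the label frequency. In the exceptional single index case, symmetry of the unknown response function restores identifiability and gives the parametric rate.

The results have limits. Assumption (L) is substantive, and the constants in Theorem 3 deteriorate as the posterior approaches a single index model. Both estimators rely on enumeration, whose cost is exponential in $p$, and we have not evaluated them numerically. Theorem 6 concerns a fixed distribution and does not claim semi-parametric efficiency. Natural next steps are algorithms that are polynomial in $p$ for structured designs, faster rates for smooth posteriors, and an efficient version of the estimator in Sect. 6.
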